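# Limits to the Identification of "Causes of Effects" from Covariate-Mediator Information: Exactly 29 Generically Identifiable Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Shingaki and Kuroki (2024) identified probabilities of causation for a binary treatment, a binary complete mediator and a binary outcome from two associated proxy covariates. They suggested that proxies with more categories would cover more treatments. We determine how far their model extends, keeping the treatment confounded and the response types unrestricted. Let the treatment, mediator and outcome take $k,\ell,m\ge2$ values, and allow the covariates any finite numbers of categories. Identification at almost every parameter value is then possible for exactly 29 triples $(k,\ell,m)$, the largest being $(9,2,17)$. For every other triple, each probability of causation and each causal risk is unidentified at almost every parameter value, however many categories the covariates have. In particular, a binary outcome forces a binary treatment. Twenty-eight of the triples have a binary mediator. The remaining one, $(2,3,2)$, is identifiable although the two-step method of Shingaki and Kuroki fails there.

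## 1 INTRODUCTION

Structural causal models distinguish questions about "effects of causes" (EoC) from questions about "causes of effects" (CoE) (Pearl, 2009). The former are answered by causal risks, which involve one potential outcome. The latter are answered by probabilities of causation (PCs), which involve two potential outcomes of the same subject. Even an experiment generally leaves PCs undetermined.

One response is to derive bounds. Tian and Pearl (2000) gave sharp bounds for binary variables, and these can be narrowed with covariates (Kuroki and Cai, 2011) or mediators (Dawid et al., 2022). Li and Pearl (2022) treated multivalued treatments and outcomes, for which Shu and Li (2026) proved the sharpness of closed-form bounds. Covariates and mediators have also been brought into the multivalued theory (Demuru et al., 2026; Shu et al., 2026).

Another response is to seek assumptions that give point identification. For multivalued variables these include monotonicity (Hashimoto et al., 2026) and invariance across trials (Wu and Mao, 2025). For binary variables, Shingaki and Kuroki (2021, 2023) and Kawakami et al. (2023) used proxies of the response types, building on Kuroki and Pearl (2014). Shingaki and Kuroki (2024) showed that the two proxies may be associated with each other if a mediator is observed. Their method has two steps. It first recovers the distribution of the outcome's response type within each stratum of one covariate. It then uses this type as a proxy for the mediator's response type.

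In their discussion, Shingaki and Kuroki (2024) state that the method extends to multiple treatments if the proxies have more categories. This agrees with experience elsewhere, where a larger hidden variable is handled by larger proxies (Miao et al., 2018). In this paper, we show that the covariate-mediator model behaves differently. Let the treatment, mediator and outcome have $k,\ell,m\ge2$ values. For categorical covariates and almost every parameter value of the model, we prove the following.

(1) If $(k,\ell,m)$ is outside an explicit list of 29 triples, then no PC and no causal risk is identified, whatever the numbers of covariate categories.

(2) If $(k,\ell,m)$ is on the list, then the whole model is identified once the covariates have enough categories.

The list is finite because of two opposing requirements. The outcome must have enough response types to reveal those of the mediator. It must also have few enough for the treatment and the first proxy to reveal its own. Adding covariate categories relaxes neither requirement. The negative results concern the observed distribution itself, so they apply to every method. To our knowledge, only the triple $(2,2,2)$ had been settled before.

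## 2 PRELIMINARIES

Write $[k]=\{1,\dots,k\}$. We observe a treatment $X\in[k]$, a mediator $S\in[\ell]$, an outcome $Y\in[m]$, and covariates $W\in[b]$ and $Z\in[d]$. Throughout, $k,\ell,m\ge2$ and $b,d\ge1$ are finite. Several treatments, or several mediators, are coded as one variable.

Let $V_x$ be the value of $S$ when $X$ is set to $x$, and let $U_s$ be the value of $Y$ when $S$ is set to $s$. The response types are
$$V=(V_1,\dots,V_k)\in[\ell]^k,\qquad U=(U_1,\dots,U_\ell)\in[m]^\ell .$$
The treatment acts on $Y$ only through $S$. Thus $S=V_X$ and $Y=U_S$, and the potential outcome under treatment $x$ is $Y_x=U_{V_x}$.

A *target* is any of the probabilities
$$p(Y_{x'}=y'),\qquad p(Y_x=y,\,Y_{x'}=y'),\qquad p(Y_{x'}=y'\mid X=x,\,Y=y), \tag{1}$$
where $x\ne x'$ and $y,y'\in[m]$. The first is a causal risk. The second includes the probability of necessity and sufficiency. The third includes the probability of necessity (PN) and the probability of sufficiency.

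We write $\mathbf 1$ for an all-ones vector, $e_u$ for a standard basis vector, and $1[\cdot]$ for an indicator. The *mass* of a vector is the sum of its entries.

## 3 PROBLEM SETTING

The covariate-mediator model consists of two conditions.

**Condition 1.** $p(z\mid w,x,v,u)=p(z\mid w,u)$.

**Condition 2.** $p(u\mid w,x,v)=p(u\mid v)$.

This is the model behind Algorithm 1 and Table 1 of Shingaki and Kuroki (2024), who take $k=\ell=m=b=2$ and $d=3$. The distribution of $(W,X,V)$ is arbitrary, so the treatment may be confounded. The covariate $Z$ may depend directly on $W$.

Put
$$n=m^\ell,\qquad r=\ell^{k-1}.$$
The parameter is $\theta=(\alpha,q,Q)$, where
$$\alpha_w(x,v)=p(w,x,v),\qquad q_v=\big(p(u\mid v)\big)_u\in\mathbb R^n,\qquad Q_w=\big(p(z\mid w,u)\big)_{z,u}\in\mathbb R^{d\times n}.$$
It ranges over a product of simplices $\Theta$. Let $\Theta^\circ$ be the set of strictly positive parameters. "Almost every" refers to Lebesgue measure on $\Theta$.

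The set $F_{xs}=\{v:v_x=s\}$ has $r$ elements. Define
$$E_{xs}=\operatorname{span}\{q_v:v\in F_{xs}\},\qquad \pi_{wxs}=\sum_{v\in F_{xs}}\alpha_w(x,v)\,q_v=\big(p(w,x,s,u)\big)_u. \tag{2}$$
Let $D_{sy}$ be the $n\times n$ diagonal matrix with entries $1[u_s=y]$. The observed distribution is the collection of vectors
$$\big(p(w,x,s,y,z)\big)_z=Q_wD_{sy}\pi_{wxs}. \tag{3}$$

We call the model *generically identifiable* if almost every $\theta$ is the only point of $\Theta$ with its observed distribution. The joint distribution of $(X,Y_1,\dots,Y_k)$, and hence every target, is then identified. Excluding a null set is standard for latent variable models (Allman et al., 2009), and the determinant conditions of Shingaki and Kuroki (2024) serve this purpose.

We call the model *totally unidentifiable* if, for almost every $\theta$ and every target $T$, there is a smooth curve $\theta_t$ in $\Theta^\circ$ such that $\theta_0=\theta$, the observed distribution is constant in $t$, and $dT(\theta_t)/dt\neq0$ at $t=0$. The true value of every target then lies in the interior of its identified set. Requiring finitely many determinants to be nonzero cannot repair this, because the curve stays in any open set containing $\theta$ for small $t$.

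## 4 IDENTIFICATION

We begin with two obstructions. The first arises because $Z$ carries information about $V$ only through $U$, given $W$, and $U$ has just $n$ values.

**Theorem 1.** *Under Conditions 1 and 2, suppose that*
$$(k-1)\,m^\ell<k\,\ell^{k-1}-1. \tag{4}$$
*Then the model is totally unidentifiable for all $b$ and $d$. This remains true if $U$ is observed for every subject.*

The second arises because $Q_w$ may change with $w$. Each stratum supplies only $k\ell m$ vectors in (3). If there are at least that many outcome types, then $Q_w$ can absorb a perturbation of all of them.

**Theorem 2.** *Under Conditions 1 and 2, suppose that*
$$k\ell m\le m^\ell. \tag{5}$$
*Then the model is totally unidentifiable for all $b$ and $d$.*

These theorems are proved in Supplementary Material A.2 and A.3. For a binary mediator there is no further obstruction.

**Theorem 3.** *Under Conditions 1 and 2, let $\ell=2$ and suppose that (4) and (5) both fail, that is,*
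$$m\le 2k-1\quad\text{and}\quad (k-1)m^2\ge k\,2^{k-1}-1. \tag{6}$$
*If $b\ge2^{k-1}$ and $d\ge m^2$, then the model is generically identifiable.*

The proof, in Supplementary Material A.4, follows the two steps of Shingaki and Kuroki (2024). Their equations locate each unknown probability vector at the intersection of two lines, and we intersect subspaces instead. Recovering points from such incidences is also studied in dictionary learning (Sitharam et al., 2016). The dimension formula we need is taken from Brakensiek et al. (2023).

One triple with $\ell\ge3$ escapes both obstructions, namely $(2,3,2)$. Here the two-step method breaks down, because Condition 1 does not determine $p(x,s,u\mid w)$ within a stratum (Remark A.1). The strata nevertheless determine the model jointly.

**Theorem 4.** *Under Conditions 1 and 2, let $(k,\ell,m)=(2,3,2)$. If $b\ge64$ and $d\ge8$, then the model is generically identifiable.*

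Supplementary Material A.5 contains the proof. Its main point is that, for given $q$, any five of the six pairs $(x,s)$ determine $Q_w$ locally. This redundancy forces a competing model to differ from the true one by a single change of basis, which must be the identity. The passage from redundant local uniqueness to global uniqueness is similar in spirit to arguments in graph rigidity (Tanigawa, 2015) and tensor decomposition (Casarotti and Mella, 2023).

Together, Theorems 1–4 decide every case.

**Table 1: The 29 triples $(k,\ell,m)$.**

| Treatment levels $k$ | Mediator levels $\ell$ | Outcome levels $m$ |
|---|---|---|
| 2 | 3 | 2 |
| 2 | 2 | 2, 3 |
| 3 | 2 | 3, 4, 5 |
| 4 | 2 | 4, 5, 6, 7 |
| 5 | 2 | 5, 6, 7, 8, 9 |
| 6 | 2 | 7, 8, 9, 10, 11 |
| 7 | 2 | 9, 10, 11, 12, 13 |
| 8 | 2 | 13, 14, 15 |
| 9 | 2 | 17 |

**Theorem 5.** *Assume Conditions 1 and 2. If $(k,\ell,m)$ appears in Table 1, then the model is generically identifiable for all sufficiently large $b$ and $d$. Otherwise, it is totally unidentifiable for all finite $b$ and $d$.*

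The enumeration is carried out in Supplementary Material A.6. A consequence is that EoC are no easier than CoE in this model. With covariates of unrestricted finite size, a single causal risk can be generically identified for exactly the same triples as the full joint distribution of potential outcomes.

## 5 NUMERICAL EXAMPLE

The curves in Theorems 1 and 2 are local, but the ambiguity can be large. Take $k=3$, and let $S$ and $Y$ have values $0$ and $1$, so that $u=(u_0,u_1)$. Table 2 specifies two distributions of $(U,V)$. In both models, let $(W,X)$ be independent of $(U,V)$, and use the same positive $p(w,x)$ and $Q_w$.

**Table 2: Two observationally equivalent models.** Each row applies to both listed values of $v$.

| Model | $v$ | $p(v)$ | $q_v(00)$ | $q_v(01)$ | $q_v(10)$ | $q_v(11)$ |
|---|---|---|---|---|---|---|
| A | 000, 111 | 0.225 | 0.065 | 0.445 | 0.445 | 0.045 |
| A | 001, 110 | 0.225 | 0.045 | 0.465 | 0.445 | 0.045 |
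| A | 010, 101 | 0.025 | 0.005 | 0.405 | 0.585 | 0.005 |
| A | 011, 100 | 0.025 | 0.005 | 0.405 | 0.405 | 0.185 |
| B | 000, 111 | 0.025 | 0.185 | 0.405 | 0.405 | 0.005 |
| B | 001, 110 | 0.025 | 0.005 | 0.585 | 0.405 | 0.005 |
| B | 010, 101 | 0.225 | 0.045 | 0.445 | 0.465 | 0.045 |
| B | 011, 100 | 0.225 | 0.045 | 0.445 | 0.445 | 0.065 |

Both models give $\big(p(s,u\mid w,x)\big)_u=(0.025,\,0.225,\,0.225,\,0.025)$ for all $w,x,s$. Yet
$$\mathrm{PN}=p(Y_2=0\mid X=1,\,Y=1)$$
equals $0.09$ in Model A and $0.81$ in Model B.

The symmetry of this example is inessential. The gap can be made arbitrarily close to one, even after any closed nowhere dense set of parameters has been excluded.

**Proposition 1.** *Let $\ell=m=2$ and $k\ge3$, let $b$ and $d$ be arbitrary, and let $\Theta^*$ be any dense open subset of $\Theta^\circ$. For every $\gamma>0$ there are $\theta,\theta'\in\Theta^*$ with the same distribution of $(W,X,S,Y,Z,U)$ such that $\mathrm{PN}(\theta)<\gamma$ and $\mathrm{PN}(\theta')>1-\gamma$.*

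The proof is in Supplementary Material B.1.

## 6 DISCUSSION

Theorem 5 settles the suggested extension to multiple treatments, when they are treated jointly and no further structure is imposed. With a binary outcome, two binary treatments already make the model totally unidentifiable, for every finite mediator and all categorical proxies. Two binary treatments require an outcome with four to seven levels. Three require thirteen to fifteen levels. Four or more cannot be handled with any finite outcome.

The main relaxation in Shingaki and Kuroki (2024) was to let the two covariates be associated. The finiteness of Table 1 depends on this relaxation, as the next result shows (Supplementary Material B.2).

**Proposition 2.** *Add to Conditions 1 and 2 the restriction $p(z\mid w,u)=p(z\mid u)$. For every $k\ge2$, the resulting submodel with $\ell=2$, $m=2^{k-1}$, $b\ge m$ and $d\ge m^2$ is generically identifiable within its own parameter space.*

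Our classification concerns almost every parameter of the full model with categorical covariates. It does not cover continuous covariates. Nor does it cover lower-dimensional submodels, such as those given by monotonicity or by a randomized treatment, which may behave differently. The covariate sizes in Theorems 3 and 4 are sufficient, and we do not claim that they are minimal. We have not studied estimation.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132.

Brakensiek, J., Gopi, S., and Makam, V. (2023). Generic Reed-Solomon codes achieve list-decoding capacity. In *Proceedings of STOC 2023*. arXiv:2206.05256.

Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25(3):913–931.

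Dawid, P., Humphreys, M., and Musio, M. (2022). Bounding causes of effects with mediators. *Sociological Methods and Research*. arXiv:1907.00399.

Demuru, G., Musio, M., and Dawid, A. P. (2026). Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511.

Hashimoto, N., Kawakami, Y., and Tian, J. (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

Kawakami, Y., Shingaki, R., and Kuroki, M. (2023). Identification and estimation of the probabilities of potential outcome types using covariate information in studies with non-compliance. *Proceedings of AAAI*, 37(10):12234–12242.

Kuroki, M. and Cai, Z. (2011). Statistical analysis of 'probabilities of causation' using co-variate information. *Scandinavian Journal of Statistics*, 38(3):564–577.

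Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437.

Li, A. and Pearl, J. (2022). Probabilities of causation with nonbinary treatment and effect. arXiv:2208.09568.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993.

Pearl, J. (2009). *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition.

Shingaki, R. and Kuroki, M. (2021). Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. In *Advances in Neural Information Processing Systems*, 34:26475–26486.

Shingaki, R. and Kuroki, M. (2023). Probabilities of potential outcome types in experimental studies: Identification and estimation based on proxy covariate information. *Proceedings of AAAI*, 37(10):12287–12294.

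Shingaki, R. and Kuroki, M. (2024). Identification and estimation of "causes of effects" using covariate-mediator information. In *Proceedings of AISTATS 2024*, PMLR 238.

Shu, X., Lei, Z., and Li, A. (2026). General probabilities of causation with causal knowledge. arXiv:2608.12657.

Shu, X. and Li, A. (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

Sitharam, M., Tarifi, M., and Wang, M. (2016). Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109.

Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113:123–140.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28(1):287–313.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

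Wu, P. and Mao, X. (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470.

---

# Supplementary Material

## A PROOFS OF THEOREMS

### A.1 Tools and Notation

We use four known facts.

**Fact 1.** A matrix whose entries are polynomials on an affine space attains its maximal rank outside a proper algebraic subset, which is closed and null. A lower bound on a rank therefore holds almost everywhere on $\Theta$ once it holds at one point of the affine hull of $\Theta$. That point may have zero or negative entries.

**Fact 2** (a consequence of Hall's theorem). If a bipartite graph has constant positive degree on each side, then it has a matching that covers its smaller side.

**Fact 3** (Brakensiek et al., 2023, Theorem 1.15). Let $A_1,\dots,A_k$ be sets of at most $n$ column indices of a generic real matrix with $n$ rows. Let $L_x$ be the span of the columns in $A_x$. Then
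$$\dim\bigcap_{x=1}^kL_x=\max_{P_1\sqcup\dots\sqcup P_h=[k]}\Big(\sum_{i=1}^h\Big|\bigcap_{x\in P_i}A_x\Big|-(h-1)n\Big),$$
where the maximum is over partitions of $[k]$.

**Fact 4** (van den Dries, 1998, Chapters 2, 4, 6 and 7). Projections of semialgebraic sets are semialgebraic and do not have larger dimension. A semialgebraic subset of $\mathbb R^N$ with empty interior has dimension less than $N$ and is null. If a semialgebraic set projects into a set of dimension $N_1$ with fibres of dimension at most $N_2$, then its dimension is at most $N_1+N_2$. A semialgebraic family of nonempty sets indexed by an open set has a semialgebraic selection, which is $C^1$ on a dense open subset.

The exceptional sets below are semialgebraic, hence measurable, so Fubini's theorem applies to them.

**Lemma A.1.** *For any $w$ and any probability vectors $f_{xs}\in\mathbb R^n$, there is $\theta\in\Theta$ with $\pi_{wxs}=f_{xs}/(k\ell)$ for all $x,s$.*

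*Proof.* Since $k\ell\le\ell^k$, Fact 2 gives distinct types $v(x,s)\in F_{xs}$. Put $q_{v(x,s)}=f_{xs}$ and $\alpha_w(x,v(x,s))=1/(k\ell)$. Set all other entries of $\alpha$ to zero, and choose the remaining parameters arbitrarily. □

There are finitely many targets, so in Theorems 1 and 2 we may treat them one at a time. Relabel the treatments so that $x=1$ and $x'=2$ in (1). Let $A=[m]$ for the causal risk and $A=\{y\}$ for the other targets. Put
$$\bar\alpha(j,v)=\sum_w\alpha_w(j,v),\qquad g_v(u)=1[u_{v_1}\in A,\ u_{v_2}=y'],$$
$$T_j=p(X=j,\ Y_1\in A,\ Y_2=y')=\sum_v\bar\alpha(j,v)\,g_v^\top q_v. \tag{A.1}$$
The first two targets in (1) equal $\sum_jT_j$. The third equals $T_1/p(X=1,Y=y)$, whose denominator is observed.

### A.2 Proof of Theorem 1

**Step 1: curves that preserve the data.** Let $v^\circ=(1,\dots,1)$. Define $C(q)$ to be the vector space of tuples $c=(c_1,\dots,c_k)$ such that each $c_x\in\mathbb R^{F_{x1}}$ has mass zero and
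$$\delta=\sum_{v\in F_{x1}}c_x(v)\,q_v$$
is the same for all $x$. The vector $\delta$ has mass zero.

For $c\in C(q)$, set
$$q^t_{v^\circ}=q_{v^\circ}+t\delta,\qquad \alpha^t_w(x,v)=\alpha_w(x,v)-\frac{t\,c_x(v)\,\alpha_w(x,v^\circ)}{1+t\,c_x(v^\circ)}\quad(v\in F_{x1}),$$
and leave all other parameters unchanged. If $\theta\in\Theta^\circ$, this curve stays in $\Theta^\circ$ for small $|t|$. Since $\alpha_w^t(x,v^\circ)=\alpha_w(x,v^\circ)/(1+tc_x(v^\circ))$, we have
$$\pi^t_{wx1}=\pi_{wx1}-t\,\alpha^t_w(x,v^\circ)\,\delta+\alpha^t_w(x,v^\circ)\,t\delta=\pi_{wx1}.$$
The vectors $\pi_{wxs}$ with $s\ne1$ are unaffected. Hence the distribution of $(W,X,S,Y,Z,U)$ is constant along the curve.

Differentiating (A.1) at $t=0$ gives
$$\frac{dT_j}{dt}=\bar\alpha(j,v^\circ)\,\tau_j(q,c),\qquad \tau_j(q,c)=\sum_{v\in F_{j1}}c_j(v)\,(g_{v^\circ}-g_v)^\top q_v .$$
Suppose that $\tau_1(q,c)\ne0$. Then the derivatives of $T_1$ and $\sum_jT_j$ are nonzero linear forms in $\alpha$, so they are nonzero for almost every $\alpha$. It remains to show that, for almost every $q$, some $c\in C(q)$ has $\tau_1(q,c)\ne0$.

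For $v\in F_{11}$ we have $g_v=h_{v_2}$, where $h_s(u)=1[u_1\in A,\ u_s=y']$. The vectors
$$\mathbf 1,\quad h_1-h_2,\quad\dots,\quad h_1-h_\ell \tag{A.2}$$
are linearly independent. Indeed, for each $s\ge2$, the function $h_1-h_s$ is the only one among them that depends on $u_s$.

**Step 2: the case $n\le r$.** For almost every $q$, each $E_{x1}$ equals $\mathbb R^n$. Choose $v\in F_{11}$ with $v_2=2$, and take $c_1=e_v-e_{v^\circ}$, so that $\delta=q_v-q_{v^\circ}$. For each $x\geq 2$ there are coefficients $c_x$ representing $\delta$, and they have mass zero because $\delta$ does. Then $\tau_1=(h_1-h_2)^\top q_v$, which is nonzero for almost every $q$.

**Step 3: the case $n>r$.** For almost every $q$, each family $\{q_v:v\in F_{x1}\}$ is linearly independent. By (4),
$$\dim\bigcap_xE_{x1}\ge n-k(n-r)\ge2 .$$
The intersection therefore contains a nonzero vector of mass zero, and so $C(q)\ne\{0\}$.

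The space $C(q)$ is the kernel of a matrix that is polynomial in $q$, and $\tau_1(q,\cdot)$ is one additional polynomial row. Consider the affine space of all families $q$ of vectors of mass one. By Fact 1, it has an open subset $\mathcal O$ of full measure on which the above independence holds and the ranks with and without the additional row are constant. If these two ranks differ, we are done. Suppose instead that they agree, so that $\tau_1(q,\cdot)$ vanishes on $C(q)$ for every $q\in\mathcal O$.

Fix $q\in\mathcal O$ and $c\in C(q)$, and let $H$ be an $n\times n$ matrix with $\mathbf 1^\top H=0$. For small $t$, the family $\tilde q_v=(I+tH)q_v$ lies in $\mathcal O$, and $c\in C(\tilde q)$. Subtracting $\tau_1(q,c)=0$ from $\tau_1(\tilde q,c)=0$ gives
$$\sum_{s=2}^\ell(h_1-h_s)^\top H\delta_s=0,\qquad\text{where}\quad\delta_s=\sum_{v\in F_{11}:\,v_2=s}c_1(v)\,q_v .$$
Fix $s\ge2$. Choose $f$ with $(h_1-h_s)^\top f=1$ that is orthogonal to the other vectors in (A.2). Taking $H=f\delta_s^\top$ yields $\|\delta_s\|^2=0$. By linear independence, $c_1(v)=0$ whenever $v_2\ne1$.

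This conclusion holds for almost every $q$ and all $c\in C(q)$, and it does not refer to the target. The definition of $C(q)$ is symmetric in the treatment labels $2,\dots,k$. Hence, for almost every $q$, we have $c_1(v)=0$ whenever $v_x\ne1$ for some $x\ge2$. Thus $c_1$ is supported on $v^\circ$. It has mass zero, so $c_1=0$. Then $\delta=0$ and $c=0$, which contradicts $C(q)\ne\{0\}$. □

### A.3 Proof of Theorem 2

**Step 1: the matrices $Q_w$ absorb perturbations.** Let $\Pi_w$ be the $n\times k\ell m$ matrix with columns $D_{sy}\pi_{wxs}$. By (5) and Fact 2, there are distinct types $u(x,s,y)$ whose $s$-th coordinate is $y$. In Lemma A.1, take $f_{xs}$ uniform on $\{u(x,s,y):y\in[m]\}$. The columns of $\Pi_w$ are then positive multiples of distinct basis vectors. By Fact 1, every $\Pi_w$ has full column rank for almost every $\theta$. Fix such a $\theta\in\Theta^\circ$.

Let $(\alpha^t,q^t)$ be any smooth curve through $(\alpha,q)$ that preserves $p(w,x,s,y)$. This means that $\mathbf 1^\top\Pi_w^t=\mathbf 1^\top\Pi_w$. Define
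$$Q_w^t=Q_w\Big(I+(\Pi_w-\Pi_w^t)\big((\Pi_w^t)^\top\Pi_w^t\big)^{-1}(\Pi_w^t)^\top\Big).$$
Then $Q_w^0=Q_w$, the columns of $Q_w^t$ have mass one, and its entries are positive for small $|t|$. Moreover, $Q_w^t\Pi_w^t=Q_w\Pi_w$, so the whole observed distribution is preserved. It therefore suffices to move each target while preserving $p(w,x,s,y)$.

Let $M_sf\in\mathbb R^m$ denote the $u_s$-marginal of $f\in\mathbb R^n=(\mathbb R^m)^{\otimes\ell}$. Then
$$\big(p(w,x,s,y)\big)_y=\sum_{v\in F_{xs}}\alpha_w(x,v)\,M_sq_v. \tag{A.3}$$
Let $v'=(1,2,1,\dots,1)$ and $v''=(2,\dots,2)$.

**Step 2: probabilities of causation.** Choose $\bar y\ne y$ and $\bar y'\ne y'$. Add to $q_{v'}$ the vector
$$t\,(e_y-e_{\bar y})\otimes(e_{y'}-e_{\bar y'})\otimes e_1\otimes\dots\otimes e_1 .$$
All its one-coordinate marginals vanish, so (A.3) is unchanged. With $A=\{y\}$, each $T_j$ increases by $t\,\bar\alpha(j,v')$. The second and third targets therefore have positive derivatives.

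**Step 3: causal risks.** Put $\mu=M_2q_{v''}-M_2q_{v'}$, which has mass zero. Set
$$q^t_{v'}=q_{v'}+t\,e_1\otimes\mu\otimes e_1\otimes\dots\otimes e_1,$$
$$\alpha^t_w(2,v')=\frac{\alpha_w(2,v')}{1-t},\qquad \alpha^t_w(2,v'')=\alpha_w(2,v'')-\frac{t\,\alpha_w(2,v')}{1-t}.$$
For $x\ne2$, the type $v'$ enters (A.3) only through $M_1q_{v'}$, which is unchanged. For $x=2$, we have $M_2q_{v'}^t=(1-t)M_2q_{v'}+tM_2q_{v''}$, and the new weights compensate exactly. Thus (A.3) is preserved.

With $A=[m]$, the quantity $T_2=p(X=2,Y=y')$ is observed and hence constant. The causal risk therefore has derivative $\mu(y')\sum_{j\ne2}\bar\alpha(j,v')$, which is nonzero for almost every $\theta$. □

### A.4 Proof of Theorem 3

Here $n=m^2$ and $r=2^{k-1}$, and (6) implies $n>r$. Let $\theta'\in\Theta$ have the same observed distribution as $\theta$. Primes denote quantities computed from $\theta'$.

**Step 1: recovery of $Q_w$ and $\pi_{wxs}$.** We first show that, for almost every $\theta$, every $w$ and every $u$,
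$$\operatorname{span}\{D_{sy}\pi_{wxs}:x\in[k],\ s\in[2],\ y\ne u_s\}=\operatorname{span}\{e_{\tilde u}:\tilde u\ne u\}. \tag{A.4}$$
The left side is always contained in the right side. By Fact 1, it suffices to find one parameter that gives equality for the given $w$ and $u$.

View $[m]^2$ as a grid. We assign each cell other than $u$ to its row or to its column. A cell in the column of $u$ goes to its row, and a cell in the row of $u$ goes to its column. Delete the row and column of $u$, and colour the remaining $(m-1)\times(m-1)$ array as a checkerboard. Assign black cells to their rows and white cells to their columns. The row and column of $u$ receive nothing. Every other row or column receives at most $1+\lceil(m-1)/2\rceil\le k$ cells, by (6).

Number the cells received by each row and each column. Let $f_{x1}$ be uniform on the set consisting of $u$ and the $x$-th cell of each row that has one. Define $f_{x2}$ in the same way from the columns. With the parameter of Lemma A.1, every $e_{\tilde u}$ with $\tilde u\ne u$ is a multiple of a vector on the left of (A.4). This proves (A.4).

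Since $d\ge n$, almost every $Q_w$ has rank $n$. Let $O_u$ be the span of the observed vectors (3) in stratum $w$ with $y\ne u_s$. By (A.4), it is spanned by the $n-1$ independent columns $Q_we_{\tilde u}$, $\tilde u\ne u$. Applying (3) to $\theta'$ shows that $O_u$ is contained in the span of the $n-1$ columns $Q_w'e_{\tilde u}$, $\tilde u\ne u$. By dimension, it equals that span. Consequently,
$$Q'_we_{\tilde u}\in\bigcap_{u\ne\tilde u}O_u=\mathbb R\,Q_we_{\tilde u}.$$
Both columns have mass one, so $Q_w'=Q_w$. Summing (3) over $y$ and cancelling $Q_w$ gives $\pi'_{wxs}=\pi_{wxs}$.

**Step 2: recovery of $q$ and $\alpha$.** For almost every $\theta$, the space $E_{xs}$ has dimension $r$. Since $b\ge r$, it is also spanned by $\pi_{1xs},\dots,\pi_{bxs}$ for almost every $\theta$. These vectors lie in $E'_{xs}$, whose dimension is at most $r$. Hence $E'_{xs}=E_{xs}$, and
$$q'_v\in\bigcap_{x=1}^kE_{xv_x}. \tag{A.5}$$

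Apply Fact 3 with $A_x=F_{xv_x}$. Rescaling columns does not change their spans, so the formula holds for almost every $q$. Any $j$ of these sets have $2^{k-j}$ common elements. Writing $\phi(j)=n-2^{k-j}$, the intersection in (A.5) has dimension
$$n-\min_{P_1\sqcup\dots\sqcup P_h=[k]}\ \sum_i\phi(|P_i|).$$
The function $\phi(j)-j(n-1)/k$ is concave. It is zero at $j=k$, and it is nonnegative at $j=1$ by (6). Therefore $\phi(j)\ge j(n-1)/k$ for $1\le j\le k$, and every sum above is at least $n-1$.

The intersection in (A.5) is thus the line $\mathbb Rq_v$. Comparing masses gives $q_v'=q_v$. Finally, (2) and linear independence give $\alpha'=\alpha$. □

### A.5 Proof of Theorem 4

Label the outcome values $0$ and $1$, so that $u\in\{0,1\}^3$ and $v\in[3]^2$. Call each of the six pairs $i=(x,s)$ a *block*. The weights $\alpha_w$ of one stratum form a vector $a=(a_i)_i\in\mathbb R^{18}$, with $a_i\in\mathbb R^{F_i}$. Write
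$$\pi_i(q,a)=\sum_{v\in F_i}a_i(v)\,q_v .$$
Let $\mathcal G$ be the group of invertible $8\times8$ matrices $G$ with $\mathbf 1^\top G=\mathbf 1^\top$. It is an open subset of an affine space of dimension $56$. For a block $j$, let $a_{-j}\in\mathbb R^{15}$ be $a$ with $a_j$ omitted, and define
$$\Phi_q^j(a_{-j},M)=\big(MD_{sy}\,\pi_i(q,a)\big)_{i=(x,s)\ne j,\ y\in\{0,1\}},\qquad M\in\mathcal G .$$

**Lemma A.2.** *Almost every $q$ has the following properties.*

*(i) Any five of the vectors $q_v$ are linearly independent.*

*(ii) $D_{sy}(E_{1s}+E_{2s})=\operatorname{range}D_{sy}$ for all $s,y$.*

*(iii) For every block $j$ and every $a$ outside a proper algebraic subset of $\mathbb R^{18}$, the ten vectors $D_{sy}\pi_i(q,a)$ with $i=(x,s)\neq j$ span $\mathbb R^8$, and the derivative of $\Phi_q^j$ at $(a_{-j},I)$ is injective.*

*Proof.* Part (i) follows from Fact 1. So does (ii), because $E_{1s}+E_{2s}$ has five freely chosen generators and $D_{sy}$ has rank four.

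For (iii), relabelling treatments and mediator values permutes the blocks transitively, so we may take $j=(2,3)$. By Fact 1, it suffices to find one $a$ that works for almost every $q$. Take $a_i(v)=1[v_2\ne3]$. Writing $\pi_{xs}=\pi_{(x,s)}(q,a)$, we have
$$\pi_{11}+\pi_{12}+\pi_{13}=\pi_{21}+\pi_{22}. \tag{A.6}$$

*Spanning.* Abbreviate $q_{(v_1,v_2)}$ to $q_{v_1v_2}$. Then
$$\pi_{11}=q_{11}+q_{12},\qquad \pi_{21}=q_{11}+q_{21}+q_{31},$$
$$\pi_{12}=q_{21}+q_{22},\qquad \pi_{22}=q_{12}+q_{22}+q_{32}.$$
Fix $q_{11}$ and $q_{21}$. We can solve for real vectors $q_{12},q_{22},q_{31},q_{32}$ of mass one so that
$$\pi_{11}=e_{000}+e_{110},\qquad \pi_{21}=\tfrac32(e_{001}+e_{111}),$$
$$\pi_{12}=e_{100}+e_{010},\qquad \pi_{22}=\tfrac32(e_{101}+e_{011}).$$
Splitting $\pi_{11},\pi_{21}$ by $u_1$ and $\pi_{12},\pi_{22}$ by $u_2$ gives multiples of all eight basis vectors. By Fact 1, the ten vectors span $\mathbb R^8$ for almost every $q$.

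*Injectivity.* Let $(\dot a,H)$ lie in the kernel of the derivative, and put $\dot\pi_i=\pi_i(q,\dot a)$. Then $\mathbf 1^\top H=0$ and
$$HD_{sy}\pi_{xs}+D_{sy}\dot\pi_{xs}=0\qquad\text{for }(x,s)\ne(2,3)\text{ and all }y. \tag{A.7}$$
Multiplying (A.7) by $\mathbf 1^\top$ gives the first set of equations below. Summing (A.7) over $y$ and using (A.6) gives the second:
$$\mathbf 1^\top D_{sy}\dot\pi_{xs}=0,\qquad \dot\pi_{11}+\dot\pi_{12}+\dot\pi_{13}=\dot\pi_{21}+\dot\pi_{22}. \tag{A.8}$$
This is a linear system in $\dot a\in\mathbb R^{15}$ with coefficients polynomial in $q$. Evaluate it at
$$(q_{v_1v_2})=\begin{pmatrix}e_{000}&e_{010}&e_{110}\\ e_{001}&e_{100}&e_{110}\\ e_{111}&e_{101}&e_{110}\end{pmatrix}.$$
Block $(1,s)$ uses row $s$, and block $(2,s)$ uses column $s$. In each of the five blocks, the three types are distinct and exactly two share their value of $u_s$. The first set of equations in (A.8) therefore forces $\dot\pi_{11},\dot\pi_{12},\dot\pi_{13},\dot\pi_{21},\dot\pi_{22}$ to be multiples of
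$$e_{000}-e_{010},\quad e_{001}-e_{100},\quad e_{111}-e_{101},\quad e_{000}-e_{001},\quad e_{100}-e_{101},$$
respectively. These are the edge differences of the path $010,\,000,\,001,\,100,\,101,\,111$, so they are linearly independent. The last equation in (A.8) now forces $\dot a=0$.

By Fact 1, (A.8) forces $\dot a=0$ for almost every $q$. Then (A.7) and the spanning property give $H=0$. □

Fix $q$ as in Lemma A.2. For any family $q'$ of nine probability vectors, let $R(q')$ be the set of $a\in\mathbb R^{18}$ for which there exist $a'\in\mathbb R^{18}$ and $G\in\mathcal G$ such that $(q',G)\ne(q,I)$ and
$$GD_{sy}\,\pi_i(q,a)=D_{sy}\,\pi_i(q',a')\qquad\text{for all }i=(x,s)\text{ and all }y. \tag{A.9}$$
These sets form a semialgebraic family.

**Lemma A.3.** *For every $q'$, including $q'=q$, the set $R(q')$ has dimension at most $17$.*

*Proof.* Suppose that $R(q')$ has nonempty interior. By Fact 4, on some open box $B$ there are $C^1$ functions $a'(a)$ and $G(a)$ satisfying (A.9), with $(q',G(a))\ne(q,I)$. Shrink $B$ so that Lemma A.2(iii) holds throughout $B$ for all six blocks.

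Fix a block $j$, and put $\Psi(a,M)=\big(a'_{-j}(a),\,MG(a)^{-1}\big)$. By (A.9),
$$\Phi_q^j(a_{-j},M)=\Phi_{q'}^j\big(\Psi(a,M)\big)\qquad(a\in B,\ M\in\mathcal G). \tag{A.10}$$
Differentiate at $(a,I)$ with respect to the $15+56=71$ variables $(a_{-j},M)$:
$$d\Phi_q^j=d\Phi_{q'}^j\cdot\frac{\partial\Psi}{\partial(a_{-j},M)} .$$
The left side is injective, and the last factor is a $71\times71$ matrix. That factor is therefore invertible, and $d\Phi_{q'}^j$ is injective at $\Psi(a,I)$.

Now differentiate (A.10) with respect to $a_j$. The left side does not depend on $a_j$, so
$$0=d\Phi_{q'}^j\cdot\frac{\partial\Psi}{\partial a_j}.$$
Hence $\partial\Psi/\partial a_j=0$, and in particular $\partial G/\partial a_j=0$. This holds for every $j$, so $G$ is constant on $B$.

As $a$ ranges over $B$, the vectors $\pi_i(q,a)$ span $E_i$. Thus (A.9) gives $GD_{sy}E_{xs}\subseteq\operatorname{range}D_{sy}$ for $x=1,2$. By Lemma A.2(ii), $G$ maps the range of every $D_{sy}$ into itself. Since
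$$\mathbb Re_u=\bigcap_{s=1}^3\operatorname{range}D_{su_s},$$
the matrix $G$ is diagonal. Its columns have mass one, so $G=I$.

Summing (A.9) over $y$ now gives $E_i\subseteq E_i'$. Equality follows because $\dim E_i=3\ge\dim E_i'$. By Lemma A.2(i),
$$q_v'\in E_{1v_1}\cap E_{2v_2}=\mathbb Rq_v .$$
Therefore $(q',G)=(q,I)$, a contradiction. □

We can now prove the theorem. The family $q'$ has $9\cdot7=63$ free parameters. By Lemma A.3 and Fact 4, the set
$$\mathcal N_1=\{\alpha\in\mathbb R^{18b}:\text{there is }q'\text{ with }\alpha_w\in R(q')\text{ for all }w\}$$
has dimension at most $63+17b$. This is less than $18b$, because $b\ge64$. The set
$$\mathcal N_2=\{\alpha\in\mathbb R^{18b}:\alpha_w\in R(q)\text{ for some }w\}$$
also has dimension less than $18b$. Both sets are invariant under positive scaling, so they meet the simplex of weights in null sets.

For almost every $(\alpha,Q)$, therefore, $\alpha\notin\mathcal N_1\cup\mathcal N_2$, every $Q_w$ has rank eight, and the vectors $D_{sy}\pi_{wxs}$ span $\mathbb R^8$ in each stratum. Let $\theta'\in\Theta$ have the same observed distribution as such a $\theta$.

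In stratum $w$, the observed vectors span the eight-dimensional column space of $Q_w$, and they lie in the column space of $Q_w'$. Hence $Q_w'$ has rank eight, and $Q_w=Q_w'G_w$ for an invertible $G_w$. Taking column sums shows that $G_w\in\mathcal G$. Cancelling $Q'_w$ in (3) gives (A.9) for $(a,a',G)=(\alpha_w,\alpha_w',G_w)$.

If $q'\ne q$, this places $\alpha$ in $\mathcal N_1$. Hence $q'=q$. Since $\alpha\notin\mathcal N_2$, every $G_w$ equals $I$. It follows that $Q'=Q$ and $\pi'=\pi$, and Lemma A.2(i) gives $\alpha'=\alpha$. □

**Remark A.1.** For this triple, Condition 1 alone does not determine $p(x,s,u\mid w)$ at any $\theta\in\Theta^\circ$. Fix $w$ and $u$. The six vectors $D_{sy}\pi_{wxs}$ with $y\ne u_s$, together with $e_u$, are orthogonal to some nonzero $h\in\mathbb R^8$. For small $t$, the matrix
$$G_t=I+t\,(e_uh^\top-\operatorname{diag}h)$$
belongs to $\mathcal G$ and maps each $D_{sy}\pi_{wxs}$ into $\operatorname{range}D_{sy}$. Thus $D_{sy}G_t\pi_{wxs}=G_tD_{sy}\pi_{wxs}$. Replacing $(Q_w,\pi_{wxs})$ by $(Q_wG_t^{-1},G_t\pi_{wxs})$ preserves positivity, masses and (3). For $t\ne0$ it changes $\pi_{wxs}$ at every coordinate where $h$ is nonzero.

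### A.6 Proof of Theorem 5

By Theorems 1–4, it suffices to show that Table 1 lists exactly the triples for which (4) and (5) both fail. The failure of (4) implies $m^\ell>\ell^{k-1}$, and the failure of (5) means $m^{\ell-1}<k\ell$.

Let $\ell=2$. Then $2^{k-1}<m^2\le(2k-1)^2$, which is impossible for $k\ge10$. For $k=2,\dots,9$, the smallest $m$ satisfying the second inequality in (6) is
$$2,\ 3,\ 4,\ 5,\ 7,\ 9,\ 13,\ 17,$$
respectively. Together with $m\le2k-1$, this gives the $2+3+4+5+5+5+3+1=28$ listed triples.

Let $\ell\ge3$. Then
$$\ell^{k-1}<m^\ell<(k\ell)^{\ell/(\ell-1)}\le(k\ell)^{3/2},$$
so $\ell^{2k-5}<k^3$. Since $3^{2k-5}>k^3$ for $k\ge5$, we have $k\le4$.

- If $k=4$, then $\ell=3$ and $m^2<12$. This contradicts $m^3>27$.
- If $k=3$, then $m^{\ell-1}<3\ell$ forces $m=2$ and $\ell\in\{3,4\}$. This contradicts $2^\ell>\ell^2$.
- If $k=2$, then $m^{\ell-1}<2\ell$ forces $(\ell,m)=(3,2)$. Both (4) and (5) fail for this triple. □

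## B PROOFS OF PROPOSITIONS

### B.1 Proof of Proposition 1

Fix $0<\varepsilon<\min(\gamma/2,1/2)$, $0<\eta<\varepsilon^2$ and $\lambda\in\{\varepsilon,1-\varepsilon\}$. Let $\rho$ give probability $(1-\varepsilon)/2$ to each of $01$ and $10$, and probability $\varepsilon/2$ to each of $00$ and $11$. For $v\in\{0,1\}^k$, put $\kappa(v)=(v_1+v_2,\ v_1+v_3)\bmod 2$. Put $\lambda_v=\lambda$ if $v_1\ne v_2$, and $\lambda_v=1-\lambda$ otherwise. Define
$$p(v)=2^{1-k}\lambda_v,\qquad q_v=\rho+\frac{\eta}{2\lambda_v}\,\big(4e_{\kappa(v)}-\mathbf 1\big).$$
These probabilities are strictly positive. Take $\alpha_w(x,v)=p(w,x)p(v)$, with fixed positive $p(w,x)$ and $Q$. Table 2 is the case $k=3$, $\varepsilon=0.1$, $\eta=0.009$.

On each $F_{xs}$, the map $\kappa$ takes its four values equally often. Hence $\pi_{wxs}=p(w,x)\rho/2$ for both values of $\lambda$. Also, $E_{xs}$ contains $\rho$ and all four vectors $4e_u-\mathbf 1$, so $E_{xs}=\mathbb R^4$.

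The event $\{Y_1=1,Y_2=0\}$ requires $v_1\ne v_2$. For each such $v$ it selects one type, namely $u=10$ if $v_1=0$ and $u=01$ if $v_1=1$. This type equals $\kappa(v)$ exactly when $v_1=v_3=0$, which holds for a quarter of these $v$. The terms in $\eta$ therefore cancel, and $p(Y_1=1,Y_2=0)=\lambda(1-\varepsilon)/2$. Since $X$ is independent of $(U,V)$ and $p(Y=1\mid X=1)=1/2$, we get $\mathrm{PN}=\lambda(1-\varepsilon)$. The two values of $\lambda$ give $\mathrm{PN}<\gamma$ and $\mathrm{PN}>1-\gamma$.

It remains to move both parameters into $\Theta^*$. Consider the map $\Lambda(\theta)=(\pi,Q)$ into the affine space defined by the mass constraints. It determines the distribution of $(W,X,S,Y,Z,U)$. Wherever all $E_{xs}$ equal $\mathbb R^4$, varying $\alpha$ and $Q$ shows that $\Lambda$ is a submersion, and hence an open map.

Choose open neighbourhoods $N_0$ and $N_1$ of the two parameters on which $\Lambda$ is a submersion and the respective inequalities for PN persist. Each $\Lambda(N_i\cap\Theta^*)$ is open and dense in $\Lambda(N_i)$. The set $\Lambda(N_0)\cap\Lambda(N_1)$ is open and nonempty. Therefore $\Lambda(N_0\cap\Theta^*)$ and $\Lambda(N_1\cap\Theta^*)$ intersect. □

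### B.2 Proof of Proposition 2

All $Q_w$ now equal one matrix, so the strata can be pooled. Here $r=m$ and $b\ge r$. For almost every parameter, the vectors $\pi_{w1s}$, $w\in[b]$, span $E_{1s}$. This space has $m$ freely chosen generators, and $D_{sy}$ has rank $m$. By Fact 1, $D_{sy}E_{1s}=\operatorname{range}D_{sy}$ almost everywhere.

Thus (A.4) holds when its left side also ranges over $w$. The remainder of Step 1 in A.4 recovers the common matrix and all $\pi_{wxs}$. Step 2 uses only $b\ge r$ and the second inequality in (6). That inequality reads $(k-1)m^2\ge km-1$, and it holds because $(k-1)m\ge k$. □
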